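# Metalearning with Very Few Noisy Samples Per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Metalearning uses small data sets from many related tasks to find a representation on which future tasks are easy. Aliakbarpour, Bairaktari, Brown, Smith, Srebro and Ullman (COLT 2024) studied tasks that are labeled without error by halfspaces over a shared linear map from $\mathbb R^d$ to $\mathbb R^k$. They proved that $k+2$ samples per task and $d\cdot(1/\varepsilon)^{O(k)}$ tasks suffice to reach error $\varepsilon$, under arbitrary feature distributions. When labels can be wrong, their bounds require about $k/\varepsilon^2$ samples per task.

We remove the assumption that labels are correct. If labels are flipped at one unknown rate, then $k+2$ samples per task and $dk^2\cdot O(1/\varepsilon)^{2k+4}$ tasks suffice, uniformly in the rate. If every task has its own unknown rates, which may also depend on the class, then $O(k^2)$ samples per task and $d\cdot(1/\varepsilon)^{O(k^2)}$ tasks suffice. The jump to $k^2$ is necessary: with fewer than $k^2/8$ samples per task, no number of tasks drives the error to zero, however small the flip rates are. The exponent of $1/\varepsilon$ is optimal up to an additive $4$ in the first result and up to a constant factor in the second. Under Massart noise, no number of samples per task that is independent of $\varepsilon$ suffices.

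## 1 Introduction

In metalearning, a learner sees a little data from each of many tasks and extracts what the tasks have in common. Think of a service that asks each of its users to mark a handful of articles as interesting or not. No single user provides enough marks to train a recommender, but together the marks can reveal which attributes of an article matter. Users also make mistakes, and some are more careful than others.

Formally, a task is a distribution $P$ on $\mathcal X\times\{\pm1\}$, and tasks are drawn from a metadistribution $\mathfrak Q$. The learner receives $n$ samples from each of $t$ tasks and returns a *representation* $h\in\mathcal H$. It is judged by the error of the best classifier $f\circ h$, with $f\in\mathcal F$, on a fresh task. Our main example consists of linear representations and halfspaces:
$$\mathcal H_{d,k}=\{x\mapsto \mathbf Bx:\mathbf B\in\mathbb R^{k\times d}\},\qquad \mathcal F_k=\{z\mapsto \operatorname{sign}(a\cdot z-w):a\in\mathbb R^k,\ w\in\mathbb R\}.$$

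**Sample sizes that do not depend on the accuracy.** The main theorem of Aliakbarpour et al. [ABB+24] says that, in the realizable case, $(\mathcal H_{d,k},\mathcal F_k)$ can be metalearned to error $\varepsilon$ with
$$n=k+2\qquad\text{and}\qquad t=dk^2\cdot O\big(\ln(1/\varepsilon)/\varepsilon\big)^{k+2}.$$
Additional tasks alone therefore buy any desired accuracy. Their learner looks for a representation under which every training set is linearly separable, and a single wrong label can make the true representation fail this test. For noisy labels, they offer an agnostic bound with $n=O((k+\ln(1/\varepsilon))/\varepsilon^2)$, which is enough to fit a classifier for each task. This leaves the following question.

> *When labels are noisy, can a fixed number of samples per task still give arbitrarily small error, and how large must that number be?*

We answer it for three noise models, with no assumptions on the feature distributions.

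### 1.1 Our Results and Techniques

Throughout, error means excess error over the best representation. Section 3 has the formal definitions.

| Labels | Samples per task | Tasks that suffice | Tasks needed at any fixed $n$ |
|---|---|---|---|
| Noise-free [ABB+24] | $k+2$ | $dk^2\cdot O(\ln(1/\varepsilon)/\varepsilon)^{k+2}$ | |
| One unknown flip rate | $k+2$ | $dk^2\cdot O(1/\varepsilon)^{2k+4}$ | $\Omega(\varepsilon^{-2k})$ |
| Task-dependent flip rates | $\Theta(k^2)$ | $d\cdot\varepsilon^{-O(k^2)}$ | $\varepsilon^{-\Omega(k^2)}$ |
| Massart noise | must grow as $\varepsilon\to0$ | | |

**Metalearning with a common noise rate.** Our first result keeps the sample size of [ABB+24] and drops realizability.

**Theorem 1.1** (Informal version of Corollary 4.2). *If all labels are flipped independently at one unknown rate in $[0,1/2]$, then $(\mathcal H_{d,k},\mathcal F_k)$ can be properly metalearned to error $\varepsilon$ with $n=k+2$ and $t=dk^2\cdot O(1/\varepsilon)^{2k+4}$.*

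The learner corrects the fraction of nonseparable training sets for a hypothesized noise rate. Correcting for too much noise gives a signed quantity that we cannot interpret. Correcting for too little leaves ordinary label noise, under which a bad representation still looks bad. The learner therefore applies the smallest correction that explains the data. On noise-free data it coincides with the learner of [ABB+24] and inherits their bound. The argument also extends their theorem for general classes (Theorem 4.1).

**Metalearning with task-dependent noise rates.** If each task has its own rates, a fixed number of samples cannot estimate them accurately. We show that it is unnecessary to estimate them.

**Theorem 1.2** (Informal version of Theorem 5.1). *If every task has its own two unknown flip rates in $[0,1/2]$, one per class, then $(\mathcal H_{d,k},\mathcal F_k)$ can be properly metalearned to error $\varepsilon\le 1/2$ with $n\le17(k+1)^2$ and $t=d\cdot(1/\varepsilon)^{O(k^2)}$.*

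We replace the certificate of [ABB+24], a nonseparable set of points, by a matching whose pairs no hyperplane can split all at once. Under the true representation, the product of the label differences along such a matching has mean exactly zero, for all flip rates. Most of the work lies in turning this identity into a test that detects every bad representation.

**Lower bounds.** The quadratic sample size cannot be avoided.

**Theorem 1.3** (Informal version of Theorem 6.2). *Fix any $\eta\in(0,1/2]$, and let every task have its own flip rate in $[0,\eta]$. If $n<k^2/8$, then the worst-case error of every proper metalearner stays bounded away from zero as $t\to\infty$. For every fixed $n$, error $\varepsilon$ requires $\varepsilon^{-\Omega(k^2)}$ tasks.*

In particular, $k+2$ samples do not suffice for any $k\ge9$. We hide an informative task inside a mixture of noisy tasks that carry no information about the representation. In our construction, the hiding works unless the sample contains $\Omega(k)$ points from each of $\Omega(k)$ curves. The same method shows that a common noise rate requires $\Omega(\varepsilon^{-2k})$ tasks (Theorem 6.5), and that no fixed $n$ works under Massart noise (Theorem 6.6).

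All of these results are information-theoretic, and we do not give efficient algorithms. The lower bounds assume $d\ge5k$, and their leading constants depend on $k$, $n$ and the noise bound. We do not determine the constant in $\Theta(k^2)$.

### 1.2 Related Work

The model goes back to Baxter [Bax00]. The closest work is [ABB+24], from which we take the realizability predicate, the idea of finding a small certificate inside a large imaginary sample, and the use of Warren's theorem for linear representations. Alon, Hanneke, Moran and Shalit [AHMS24] characterize when empirical risk minimization over a finite family of classes succeeds with a bounded number of samples per task. They also assume realizability. We know of no earlier distribution-free guarantee for $(\mathcal H_{d,k},\mathcal F_k)$ under label noise in which $n$ is independent of $\varepsilon$.

**Noise across many tasks.** Wang, Zhang and Vinayak [WZV25] discuss classification noise in lifelong representation learning, and Hanashiro, Shetty and Jaillet [HSJ26] study multi-distribution learning with bounded noise. Both ask for accurate predictions on the observed tasks. Hanneke and Kpotufe [HK22] and Hanneke and Xu [HX26] prove limits on aggregating noisy tasks that share one optimal classifier.

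**Noise in a single task.** The noise models come from [AL88, MN06]. Inverting the noise to get an unbiased loss is standard [NDRT13], and identifying a noise rate through an extremal condition appears in [SBH13]. It is also known that pairwise comparisons behave well under class-dependent noise [MROW15]. Choosing a hypothesis by tests against challengers follows the minimum-distance method [DL01].

**Grouped samples and geometry.** Vandermeulen and Scott [VS15] determine how many samples per group identify a mixture with a bounded number of components. Like them, we build mixtures whose groups have the same law. Our mixtures may have infinitely many components, and only the representation has to be recovered. Our matchings are related in spirit to those of low crossing number [CW89]. Our hard instance uses the neighborliness of the trigonometric moment curve [Gal63].

## 2 Preliminaries

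### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and set $\operatorname{sign}(0)=+1$. For a labeled sample $S$, the sample $h(S)$ is obtained by applying $h$ to its features. A sample is *realizable* by $\mathcal F$ if some $f\in\mathcal F$ labels all of it correctly. We make the usual measurability assumptions. The class $\mathcal F$ is implicit in the following quantities.

| Quantity | Meaning |
|---|---|
| $\operatorname{err}(P,g)=\Pr_{(x,y)\sim P}[g(x)\ne y]$ | error of a classifier |
| $\operatorname{err}(\nu,\mathcal F)=\inf_{f\in\mathcal F}\operatorname{err}(\nu,f)$ | error of a class |
| $\text{rep-err}(\mathfrak Q,h)=\mathbb E_{P\sim\mathfrak Q}\inf_{f\in\mathcal F}\operatorname{err}(P,f\circ h)$ | error of a representation |
| $\operatorname{exc}(\mathfrak Q,h)=\text{rep-err}(\mathfrak Q,h)-\inf_{h'\in\mathcal H}\text{rep-err}(\mathfrak Q,h')$ | excess error |
| $p_{\rm nr}(\nu,n)=\Pr_{S\sim\nu^n}[S\text{ is not realizable}]$ | probability of nonrealizability |

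As in [ABB+24], $\mathcal R_{n,\mathcal F,\mathcal H}$ is the class of predicates "$h(S)$ is realizable by $\mathcal F$" on samples $S$ of size $n$, indexed by $h\in\mathcal H$.

### 2.2 Background

We use four classical results.

**Fact 2.1** (Uniform convergence; see [SB14]). *For a class of events of VC dimension $V$, a sample of size $O((V+\ln(1/\delta))/\gamma^2)$ estimates all their probabilities to within $\gamma$, with probability at least $1-\delta$.*

**Fact 2.2** ([Kir03]). *A finite sample that is not realizable by $\mathcal F_k$ has a nonrealizable subset of size at most $k+2$.*

**Fact 2.3** ([Cov65]). *On $N\ge k$ points, $\mathcal F_k$ induces at most $2\sum_{i\le k}\binom{N-1}{i}\le2(eN/k)^k$ labelings.*

**Fact 2.4** ([War68], in the form of [GJ95]). *A list of $M\ge v$ polynomials of degree at most $q$ in $v$ real variables takes at most $(8eqM/v)^v$ sign patterns in $\{-,0,+\}^M$.*

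**The minimum-norm separator.** A finite sample $S$ in $\mathbb R^k\times\{\pm1\}$ is realizable by $\mathcal F_k$ exactly when the system
$$a\cdot y(z,1)\ge1\quad\text{for all }(z,y)\in S$$
has a solution $a\in\mathbb R^{k+1}$. In particular, the realizable labelings of a finite set are closed under negation. Let $a(S)$ be the solution of least norm, and let $f_S(z)=\operatorname{sign}(a(S)\cdot(z,1))$. If there is no solution, set $a(S)=\bot$ and $f_S\equiv+1$.

The next two lemmas use standard arguments and are proved in Appendix A. The first combines the sampling lemma of [GW01] with the subsampling argument of [ABB+24].

**Lemma 2.5.** *Let $\nu$ be a distribution on $\mathbb R^k\times\{\pm1\}$.*

1. *If $\operatorname{err}(\nu,\mathcal F_k)=\alpha$, then $p_{\rm nr}(\nu,k+2)\ge\frac12\big(\frac{\alpha}{2e}\big)^{k+2}$.*
2. *If $\nu$ is labeled by a halfspace and $\zeta\in(0,1]$, then $\Pr_{S\sim\nu^{k+1}}[\operatorname{err}(\nu,f_S)\le\zeta]\ge\frac12\big(\frac{\zeta}{2e}\big)^{k+1}$.*

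The *profile* of $h\in\mathcal H_{d,k}$ on points $x_1,\dots,x_n$ records two things for every labeling $S$ of every nonempty subset of these points: whether $h(S)$ is realizable, and the values of $f_{h(S)}\circ h$ on all $n$ points.

**Lemma 2.6.** *Let $n>k$. Consider a class of events on samples of size $n$, indexed by pairs $(h,h')\in\mathcal H_{d,k}^2$. Suppose that whether a sample belongs to an event depends on $(h,h')$ only through their profiles on its features. Then the class has VC dimension $O(dkn)$.*

## 3 Metalearning Models with Label Noise

A *noisy task* $P$ is specified by a feature distribution, a *clean classifier* $c:\mathcal X\to\{\pm1\}$, and a *flip function* $\eta:\mathcal X\to[0,1/2]$. To draw an example, we draw $x$ and flip the label $c(x)$ with probability $\eta(x)$. A metadistribution over noisy tasks is *planted* if there is an $h^*\in\mathcal H$ such that every task's clean classifier lies in $\mathcal F\circ h^*$. With no flips, a planted metadistribution is realizable in the sense of [ABB+24].

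**Definition 3.1** (Noise models). A planted metadistribution has

- *common noise* if all flip functions equal the same constant $\eta$, in which case we write $\rho=1-2\eta$;
- *task-dependent noise* if each task $P$ has rates $\eta_+,\eta_-\in[0,1/2]$ with $\eta(x)=\eta_{c(x)}$, in which case we write $\rho_P=1-\eta_+-\eta_-$;
- *$\eta$-Massart noise* if each task has its own arbitrary flip function with values in $[0,\eta]$.

**Definition 3.2** (Proper metalearning). We can *$(\varepsilon,\delta)$-properly metalearn* $(\mathcal H,\mathcal F)$ in a noise model with $t$ tasks and $n$ samples per task if some algorithm has the following guarantee for every $\mathfrak Q$ in the model. Given $n$ i.i.d. samples from each of $t$ i.i.d. tasks from $\mathfrak Q$, it returns $\hat h\in\mathcal H$ with $\operatorname{exc}(\mathfrak Q,\hat h)\le\varepsilon$ with probability at least $1-\delta$. The algorithm is not told any flip rate.

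Define the *clean error* $\alpha_P(h)=\inf_{f\in\mathcal F}\Pr[f(h(x))\ne c(x)]$. Every classifier $g$ satisfies
$$\operatorname{err}(P,g)-\operatorname{err}(P,c)=\mathbb E\big[(1-2\eta(x))\mathbf 1\{g(x)\ne c(x)\}\big]\ge0,$$
so $h^*$ is optimal on every task. Since $1-2\eta_\pm\le2\rho_P$, we get
$$\operatorname{exc}(\mathfrak Q,h)=\rho\,\mathbb E_P[\alpha_P(h)]\quad\text{under common noise,}\tag{1}$$
$$\operatorname{exc}(\mathfrak Q,h)\le2\,\mathbb E_P[\rho_P\,\alpha_P(h)]\quad\text{under task-dependent noise.}\tag{2}$$
Our upper bounds control the right-hand sides. They therefore also bound the average clean error whenever the flip rates are bounded away from $1/2$.

## 4 Metalearning with Common Noise

### 4.1 Sample and Task Complexity Bounds for General Classes

**Theorem 4.1.** *Let $\phi:[0,1]\to[0,1]$ be convex and strictly increasing, with $\phi(\theta\alpha)\le\theta^n\phi(\alpha)$ for all $\theta,\alpha\in[0,1]$. Suppose that $p_{\rm nr}(\nu,n)\ge\phi(\operatorname{err}(\nu,\mathcal F))$ for every distribution $\nu$. Then, for all $\varepsilon,\delta\in(0,1)$, we can $(\varepsilon,\delta)$-properly metalearn $(\mathcal H,\mathcal F)$ under common noise with $n$ samples per task and*
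$$t=O\left(\frac{\operatorname{VC}(\mathcal R_{n,\mathcal F,\mathcal H})+n+\ln(1/\delta)}{\phi(\varepsilon)^2}\right).$$

Suppose that $\mathcal F$ has finite VC dimension and that every nonrealizable sample has a nonrealizable subset of size at most $n$. Then [ABB+24] prove the required bound on $p_{\rm nr}$ with
$$\phi(\alpha)=\frac12\left(\frac{n\alpha}{16e\max(\operatorname{VC}(\mathcal F),n)\ln(16/\alpha)}\right)^n.$$
With $\phi(0)=0$, this function meets our other conditions. So Theorem 4.1 applies to every class covered by their general few-sample theorem, with the same $n$.

*Proof.* For a sample $S=((x_i,y_i))_{i\in[n]}$ and $w\in\{\pm1\}^n$, let $N_w(h;S)\in\{0,1\}$ indicate that $((h(x_i),w_iy_i))_{i\in[n]}$ is not realizable. For $\theta\in[0,1]$, define
$$L_\theta(h;S)=\sum_{w\in\{\pm1\}^n}N_w(h;S)\prod_{i=1}^n\frac{\theta+w_i}{2}.$$
Let $\hat L_\theta(h)$ be its average over the training sets, and let $L_\theta(h)$ be its expectation. Set $\gamma=\phi(\varepsilon)/2$.

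The learner finds the largest $\hat\theta\in[0,1]$ with $\min_h\hat L_{\hat\theta}(h)\le\gamma$ and returns a minimizer $\hat h$ of $\hat L_{\hat\theta}$. As $h$ varies, $\hat L_\theta(h)$ ranges over finitely many polynomials in $\theta$, so these extrema are attained. If no $\theta$ qualifies, the output is arbitrary.

For each $w$, the functions $N_w(h;\cdot)$ form a class of VC dimension $\operatorname{VC}(\mathcal R_{n,\mathcal F,\mathcal H})$. The absolute values of their coefficients in $L_\theta$ sum to $1$. By Fact 2.1 and a union bound over $w$, with probability at least $1-\delta$,
$$|\hat L_\theta(h)-L_\theta(h)|\le\gamma\quad\text{for all }h\text{ and }\theta.\tag{3}$$

If $\rho=0$, every representation has excess error zero, so assume $\rho>0$. Write $y_i=v_ic(x_i)$, where $\Pr[v_i=v]=(1+\rho v)/2$, and substitute $u_i=w_iv_i$. After averaging over $v_i$, the label $u_ic(x_i)$ receives weight
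$$\sum_{v=\pm1}\frac{1+\rho v}{2}\cdot\frac{\theta+u_iv}{2}=\frac{\theta+\rho u_i}{2}.$$
For $\theta\ge\rho$, put $\kappa=\rho/\theta\le1$, so that this weight is $\theta(1+\kappa u_i)/2$. Hence
$$L_\theta(h)=\theta^n\,\mathbb E_P\big[p_{\rm nr}(\nu_{P,h,\kappa},n)\big],$$
where $\nu_{P,h,\kappa}$ is the law of $(h(x),c(x))$ with the label flipped at rate $(1-\kappa)/2$.

This identity has two consequences. First, $L_\rho(h^*)=0$. Second, since $\operatorname{err}(\nu_{P,h,\kappa},\mathcal F)\ge\kappa\alpha_P(h)$, Jensen's inequality and (1) give, for all $\theta\ge\rho$,
$$L_\theta(h)\ge\theta^n\,\mathbb E_P[\phi(\kappa\alpha_P(h))]\ge\mathbb E_P[\phi(\rho\alpha_P(h))]\ge\phi(\operatorname{exc}(\mathfrak Q,h)).$$
Under (3), the first consequence shows that $\hat\theta\ge\rho$. The second then shows that $\phi(\operatorname{exc}(\mathfrak Q,\hat h))\le L_{\hat\theta}(\hat h)\le2\gamma=\phi(\varepsilon)$. ∎

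### 4.2 Bounds for Halfspaces over Linear Representations

**Corollary 4.2** (Detailed version of Theorem 1.1). *For all $\varepsilon,\delta\in(0,1)$, we can $(\varepsilon,\delta)$-properly metalearn $(\mathcal H_{d,k},\mathcal F_k)$ under common noise with*
$$n=k+2\quad\text{and}\quad t=O\big(dk^2+\ln(1/\delta)\big)\cdot(2e/\varepsilon)^{2k+4}.$$

*Proof.* By Lemma 2.5, Theorem 4.1 applies with $\phi(\alpha)=\frac12\big(\frac{\alpha}{2e}\big)^{k+2}$. By Lemma 2.6, the realizability predicates have VC dimension $O(dk^2)$. ∎

## 5 Metalearning with Task-Dependent Noise

Throughout this section, let
$$r=k+1,\qquad \ell=4r,\qquad m=\ell r=4r^2.$$

**Theorem 5.1** (Detailed version of Theorem 1.2). *For all $\varepsilon,\delta\in(0,1)$, we can $(\varepsilon,\delta)$-properly metalearn $(\mathcal H_{d,k},\mathcal F_k)$ under task-dependent noise with*
$$n=16r^2+r\quad\text{and}\quad t=O\big(dk^3+\ln(1/\delta)\big)\cdot(18/\varepsilon)^{40r^2}.$$

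### 5.1 Warm Up and Techniques Overview

In a task with rates $\eta_\pm$, we have $\mathbb E[y\mid x]=\eta_--\eta_++\rho_Pc(x)$. Two independent examples therefore satisfy
$$\mathbb E\left[\frac{y-y'}2\,\Big|\,x,x'\right]=\rho_P\cdot\frac{c(x)-c(x')}2.\tag{4}$$
Let $k=1$, and suppose that $h(x_1)<h(x_2)<h(x_3)<h(x_4)$. No threshold splits both the first pair and the second. So if $c\in\mathcal F_1\circ h$, then $(y_1-y_2)(y_3-y_4)$ has conditional mean zero, whatever the rates are.

Two difficulties stand between this identity and a learner. First, when $h$ is bad, we must find pairs that $c$ splits but that no halfspace over $h$ splits simultaneously. Section 5.2 builds such pairs from $O(k)$ disjoint nonseparable sets.

Second, when $h$ is bad, the product can have either sign, so its mean could still vanish. Section 5.3 orients the pairs using a guess for $c$, computed from a few examples and a second representation $h'$. The guess may usually be poor. Multiplying two independent copies of the statistic ensures that a poor guess never contributes a negative amount in expectation.

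### 5.2 Matchings That No Halfspace Splits

A *panel* is a list of $2m$ examples, written $(u_i,y_i)$ and $(v_i,y_i')$ for $i\in[m]$. We divide $[m]$ into $\ell$ consecutive groups of size $r$. The $2r$ examples whose indices lie in one group form a *block*. Given $h\in\mathcal H_{d,k}$ and $g:\mathbb R^d\to\{\pm1\}$, a block is *$(h,g)$-good* if

1. $g(u_i)=+1$ and $g(v_i)=-1$ for each of its indices $i$, and
2. its points $(h(u_i),+1)$ and $(h(v_i),-1)$ form a sample that is not realizable by $\mathcal F_k$.

For fixed $g$, goodness depends only on the features of the block.

**Lemma 5.2.** *If all $\ell$ blocks are $(h,g)$-good, then there is a permutation $\pi$ of $[m]$ such that every $f\in\mathcal F_k$ has $f(h(u_i))=f(h(v_{\pi(i)}))$ for some $i$.*

*Proof.* Choose $\pi$ uniformly at random. Fix $f$, and let
$$A=\{i:f(h(u_i))=-1\},\qquad A'=\{i:f(h(v_i))=+1\}.$$
Then $f$ splits every pair exactly when $\pi(A)=A'$. This requires $|A|=|A'|$, and in that case it has probability $1/\binom m{|A|}$.

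In every block, $f\circ h$ disagrees with $g$ somewhere. So does its negation, since realizable labelings are closed under negation. Thus $\ell\le|A|+|A'|\le2m-\ell$. When $|A|=|A'|$, this says that $2r\le|A|\le m-2r$. So $f$ splits every pair with probability at most
$$\binom m{2r}^{-1}\le\left(\frac{m}{2r}\right)^{-2r}=m^{-r}.$$
By Fact 2.3, the number of labelings that $\mathcal F_k$ induces on the $2m$ points is at most
$$2(2e/k)^km^k\le2e^2m^k<m^{r},$$
where the last step uses $m\ge16$. A union bound finishes the proof. ∎

We next show that a bad representation produces good blocks with noticeable probability.

**Lemma 5.3.** *Let $P$ have clean classifier $c$, and let $\alpha=\alpha_P(h)$. A block drawn from $P$ is $(h,c)$-good with probability at least $(\alpha/9)^{2r}$.*

*Proof.* Draw $2r$ independent points $(h(x),c(x))$. By Lemma 2.5, the first $r+1$ are nonrealizable with probability at least $\frac12\big(\frac{\alpha}{2e}\big)^{r+1}$. In that case each label occurs among them between $1$ and $r$ times.

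Each label has probability at least $\alpha$, because $\mathcal F_k$ contains the constants. So with conditional probability at least $\alpha^{r-1}$, the remaining $r-1$ points bring the count of each label to exactly $r$.

Given that the $2r$ points are balanced and nonrealizable, all $\binom{2r}r\le4^r$ arrangements of the labels are equally likely. The block is therefore good with probability at least $\alpha^{2r}/(4e(8e)^r)$. Finally, $4e(8e)^r\le81^r$ for $r\ge2$. ∎

### 5.3 A Test That Does Not Depend on the Noise Rates

For a panel $U$ whose blocks are all $(h,g)$-good, let $\pi$ be the lexicographically first permutation satisfying Lemma 5.2, and define
$$\psi_{h,g}(U)=\prod_{i=1}^m\frac{y_i-y'_{\pi(i)}}2.$$
If some block is not good, let $\psi_{h,g}(U)=0$. The permutation depends only on the features, and each label appears in exactly one factor. So for fixed $g$, equation (4) gives
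$$\mathbb E[\psi_{h,g}(U)\mid\text{features}]=\rho_P^m\cdot\mathbf 1\{\text{all blocks are good}\}\prod_{i=1}^m\frac{c(u_i)-c(v_{\pi(i)})}2.\tag{5}$$

Split a sample $S$ of size $n=r+4m$ into its first $r$ examples $S_0$ and two panels $U,U'$. For $h,h'\in\mathcal H_{d,k}$, define
$$T_{h,h'}(S)=\psi_{h,g}(U)\,\psi_{h,g}(U'),\qquad\text{where } g=f_{h'(S_0)}\circ h'.$$
This statistic takes values in $\{-1,0,1\}$. The panels are independent of each other and of $S_0$, so
$$\mathbb E_{S\sim P^n}[T_{h,h'}(S)]=\mathbb E_{S_0}\Big[\big(\mathbb E_U[\psi_{h,g}(U)]\big)^2\Big].\tag{6}$$

**Lemma 5.4.** *Let $P$ be a task with rates $\eta_\pm$ and clean classifier $c\in\mathcal F_k\circ h^*$. For every $h\in\mathcal H_{d,k}$,*
$$\mathbb E_{S\sim P^n}[T_{h^*,h}(S)]=0\qquad\text{and}\qquad\mathbb E_{S\sim P^n}[T_{h,h^*}(S)]\ge\left(\frac{\rho_P\,\alpha_P(h)}9\right)^{20r^2}.$$

*Proof.* For the first claim, fix any $g$. If all blocks are $(h^*,g)$-good, then $c$ fails to split some pair, by the choice of $\pi$. So the right side of (5), with $h^*$ in place of $h$, is always zero, and (6) gives the claim.

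For the second claim, let $\alpha=\alpha_P(h)$. By (6), we may assume $\alpha>0$. Set
$$p=(\alpha/9)^{2r},\qquad\zeta=\frac{p}{40r^2}.$$
Call $g$ *accurate* if $\Pr[g(x)\ne c(x)]\le\zeta$.

*An accurate guess gives a large mean.* Fix an accurate $g$. Let $p_1$ be the probability that a block is $(h,g)$-good. Let $p_0$ be the probability that it is $(h,g)$-good and that $g=c$ on all of its points.

A block contains a point with $g\ne c$ with probability at most $2r\zeta=p/(5\ell)$. By Lemma 5.3,
$$p_0\ge p\left(1-\frac1{5\ell}\right),\qquad p_1\le p_0+\frac p{5\ell}\le p_0\left(1+\frac1{4\ell}\right).$$
The product in (5) equals $1$ when all blocks are good and $g=c$ on the whole panel, and it is never below $-1$. The blocks are independent, so
$$\mathbb E_U[\psi_{h,g}(U)]\ge\rho_P^m\big(p_0^\ell-(p_1^\ell-p_0^\ell)\big)\ge\rho_P^m\,(2-e^{1/4})\cdot\tfrac45p^\ell\ge\tfrac12\rho_P^m\,p^\ell.$$

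*The guess is accurate often enough.* Apply Lemma 2.5(2) to the law of $(h^*(x),c(x))$. With probability at least $\frac12\big(\frac{\zeta}{2e}\big)^r$, the features of $S_0$ would give an accurate guess if their labels were clean. Given the features, all $r$ labels are clean with probability at least $\rho_P^r$, because $1-\eta_\pm\ge\rho_P$.

Every other guess contributes a nonnegative amount to (6). Hence
$$\mathbb E[T_{h,h^*}]\ge\frac12\left(\frac{\rho_P\zeta}{2e}\right)^r\cdot\frac14\rho_P^{2m}p^{2\ell}=\frac{\rho_P^{8r^2+r}\,(\alpha/9)^{18r^2}}{8\,(80er^2)^r}.$$
For $r\ge2$, the denominator is at most $9^{2r^2}$. The claim follows because $\rho_P,\alpha\le1$. ∎

### 5.4 Sample and Task Complexity Bounds

*Proof of Theorem 5.1.* Let $\hat T(h,h')$ be the average of $T_{h,h'}$ over the training sets, and let $T(h,h')$ be its expectation. The learner returns
$$\hat h\in\arg\min_h\max_{h'}\hat T(h,h').$$
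The extrema are attained because $\hat T$ takes finitely many values.

Given $S$, the value $T_{h,h'}(S)$ is determined by the profiles of $h$ and $h'$. Indeed, the profile of $h'$ determines $g$ on the sample, and the profile of $h$ then determines the good blocks and the permutations. By Lemma 2.6, the classes of events $\{T_{h,h'}=1\}$ and $\{T_{h,h'}=-1\}$ have VC dimension $O(dk^3)$.

Set $\gamma=\frac12(\varepsilon/18)^{20r^2}$. By Fact 2.1, with probability at least $1-\delta$, we have $|\hat T-T|\le\gamma$ on all pairs. On this event, the first part of Lemma 5.4 gives
$$T(\hat h,h^*)\le\max_{h'}\hat T(\hat h,h')+\gamma\le\max_{h'}\hat T(h^*,h')+\gamma\le2\gamma.$$
The second part and Jensen's inequality give
$$T(\hat h,h^*)\ge\left(\frac{\mathbb E_P[\rho_P\alpha_P(\hat h)]}9\right)^{20r^2}.$$
Thus $\mathbb E_P[\rho_P\alpha_P(\hat h)]\le\varepsilon/2$, and (2) gives $\operatorname{exc}(\mathfrak Q,\hat h)\le\varepsilon$. ∎

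## 6 Lower Bounds

We first reduce the construction of hard metadistributions to a linear-algebra question about the labels of $n$ fixed points. We then answer that question in each noise model. In this section $d\ge5k$, and $\mathcal F_0$ denotes the two constant classifiers.

### 6.1 Hiding a Task among Noisy Tasks

A *noise constraint* is a set $J\subseteq[0,1/2]$ together with one of two rules: either each task's flip function must be a constant in $J$, or it may be any function with values in $J$.

For $u\in\{\pm1\}^n$ and $\boldsymbol\eta\in[0,1/2]^n$, let $K_{u,\boldsymbol\eta}$ be the law of $u$ after its coordinates are flipped independently with the probabilities in $\boldsymbol\eta$. When all of these equal $\eta$, we write $K_{u,\eta}$. With $u_I=\prod_{i\in I}u_i$, we have
$$K_{u,\eta}(y)=2^{-n}\sum_{I\subseteq[n]}(1-2\eta)^{|I|}u_Iy_I.\tag{7}$$
We call $K_{u,\boldsymbol\eta}$ *admissible* for points $z_1,\dots,z_n\in\mathbb R^{k-1}$ if some halfspace in $\mathcal F_{k-1}$ labels them by $u$, and $\boldsymbol\eta$ obeys the noise constraint.

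**Lemma 6.1.** *Fix a noise constraint and rates $\eta_0,\eta_1\in J$ with $\eta_0>0$ and $\eta_1<1/2$. Let $\nu$ be a distribution on $\mathbb R^{k-1}\times\{\pm1\}$ with $\operatorname{err}(\nu,\mathcal F_{k-1})\ge\alpha>0$. Suppose that, for almost every sample $((z_i,c_i))_{i\in[n]}\sim\nu^n$, we can measurably write*
$$K_{c,\eta_1}=\sum_lw_lK_l+E,\qquad\sum_lw_l=1,\qquad\sum_l|w_l|\le\Lambda,\tag{8}$$
*with finitely many admissible laws $K_l$ and real weights $w_l$. Let $\lambda=\mathbb E\big[\max_y|E(y)|^2\big]$.*

*If $t\lambda(2/\eta_0)^n\le1/20$, then for every proper metalearner there is a planted $\mathfrak Q$ obeying the noise constraint on which, with probability more than $1/3$,*
$$\operatorname{exc}(\mathfrak Q,\hat h)>\frac{(1-2\eta_1)\,\alpha}{35k\Lambda(2e)^n}.$$

*Proof.* Write $x=(z,\xi)\in\mathbb R^{k-1}\times\mathbb R^{4k}$, and set all remaining coordinates to zero. For $j\in[4k]$, let $h_j(x)=(z,\xi_j)$. The task $P_j$ draws $(z,c)\sim\nu$, sets $\xi_j=c$, and fills the other coordinates of $\xi$ with independent standard Gaussians. Its clean classifier is $\operatorname{sign}(\xi_j)$, and its flip rate is $\eta_1$.

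A *mask* is a task that obeys the noise constraint and whose clean classifier is a halfspace in $z$. Such a classifier lies in $\mathcal F_k\circ h_j$ for every $j$. Let $O_j$ be the mask with the feature distribution of $P_j$, clean classifier $+1$, and flip rate $\eta_0$.

*Step 1: every $h$ has $\alpha_{P_j}(h)>\alpha/7$ for at least half of the indices $j$.* Each classifier in $\mathcal F_k\circ h$ has the form $\operatorname{sign}(q(z)+b\cdot\xi)$. Here $q$ is affine, and $b$ lies in a subspace $V\subseteq\mathbb R^{4k}$ of dimension at most $k$ that depends only on $h$.

The squared norms of the projections of the $4k$ standard basis vectors onto $V$ sum to $\dim V\le k$. So at least half of them are at most $1/2$. For such an index $j$, every $b\in V$ satisfies $b_j^2\le\sum_{i\ne j}b_i^2$.

Under $P_j$, the event $\operatorname{sign}q(z)\ne c$ has probability at least $\alpha$. On this event, the classifier disagrees with $c$ if $b=0$. If $b\ne0$, then
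$$c\,(q(z)+b\cdot\xi)\le b_j+c\sum_{i\ne j}b_i\xi_i,$$
which is negative with conditional probability at least $\Pr[N(0,1)<-1]>1/7$.

*Step 2: expressing $P_j^n$ through masks.* Let $\operatorname{Sym}$ average a measure on $n$-tuples over all permutations of the coordinates. For probability measures $\mu_1,\dots,\mu_n$, inclusion–exclusion gives the polarization identity
$$\operatorname{Sym}(\mu_1\otimes\dots\otimes\mu_n)=\frac1{n!}\sum_{\emptyset\ne I\subseteq[n]}(-1)^{n-|I|}|I|^n\Big(\frac1{|I|}\sum_{i\in I}\mu_i\Big)^{\otimes n}.$$
The absolute values of its coefficients sum to at most $2^nn^n/n!\le(2e)^n$.

Condition on the features $x_1,\dots,x_n$ of a sample from $P_j$. They are almost surely distinct, and they determine the pairs $(z_i,c_i)$. The labels have law $K_{c,\eta_1}$, which we expand by (8).

For each $K_l$, apply the identity with $\mu_i$ equal to the point mass at $x_i$ times the $i$-th marginal of $K_l$. By admissibility, each average $|I|^{-1}\sum_{i\in I}\mu_i$ is a mask. Integrating over the features, and using that $P_j^n$ is symmetric, we get
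$$P_j^n=\int M^n\,d\mathfrak M_j^+(M)-\int M^n\,d\mathfrak M_j^-(M)+\operatorname{Sym}(R_j).\tag{9}$$
Here $\mathfrak M_j^\pm$ are nonnegative measures on masks, each of mass at most $\Lambda(2e)^n$. The signed measure $R_j$ draws the features as in $P_j^n$ and gives the label vector $y$ weight $E(y)$. It has total mass zero, so $|\mathfrak M_j^+|=1+|\mathfrak M_j^-|$.

*Step 3: the hard metadistributions.* Define
$$\mathfrak Q_j=\frac1Z\Big(\delta_{P_j}+\mathfrak M_j^-+\sum_{i\ne j}\mathfrak M_i^++\sum_i\delta_{O_i}\Big),\qquad Z=4k+\sum_i|\mathfrak M_i^+|.$$
This is a probability measure, it is planted with representation $h_j$, and it obeys the noise constraint. Since $\Lambda\ge1$, we have $1\le Z\le5k\Lambda(2e)^n$. By (9), one training set from $\mathfrak Q_j$ has law $G_j=G+\operatorname{Sym}(R_j)/Z$, where
$$G=\frac1Z\sum_i\Big(\int M^n\,d\mathfrak M_i^+(M)+O_i^n\Big)$$
is a probability measure that does not depend on $j$.

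*Step 4: the data reveal little about $j$.* We have $G\ge O_j^n/Z$. The measure $O_j^n$ is symmetric, and it gives every label vector conditional probability at least $\eta_0^n$. By Jensen's inequality, symmetrizing does not increase the $L^2(O_j^n)$ norm of a density. Hence
$$\chi^2(G_j\,\|\,G)\le\int\Big(\frac{dR_j}{dO_j^n}\Big)^2dO_j^n\le(2/\eta_0)^n\lambda.$$
It follows that $\chi^2(G_j^t\,\|\,G^t)\le e^{1/20}-1$. So the total variation distance between $G_j^t$ and $G^t$ is at most $\frac12\sqrt{e^{1/20}-1}<1/8$.

Run the learner on data from $G^t$. By Step 1, there is a $j$ for which $\alpha_{P_j}(\hat h)>\alpha/7$ with probability at least $1/2$. On data from $\mathfrak Q_j$, this event has probability at least $3/8$. When it occurs,
$$\operatorname{exc}(\mathfrak Q_j,\hat h)\ge\frac{(1-2\eta_1)\,\alpha_{P_j}(\hat h)}Z>\frac{(1-2\eta_1)\,\alpha}{35k\Lambda(2e)^n}.\qquad∎$$

### 6.2 Lower Bounds for Task-Dependent Noise

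**Theorem 6.2** (Detailed version of Theorem 1.3). *Let $s=\lceil k/4\rceil$ and $\eta\in(0,1/2]$. Consider task-dependent noise in which every task has $\eta_+=\eta_-\le\eta$. For every $n$ there is a constant $\kappa=\kappa(k,n,\eta)>0$ such that the following hold for all $0<\varepsilon\le\kappa$.*

1. *If $n<2s^2$, then no number of tasks suffices to $(\varepsilon,1/3)$-properly metalearn $(\mathcal H_{d,k},\mathcal F_k)$.*
2. *For any $n$, doing so requires $t\ge\kappa\,\varepsilon^{-s(2s-1)}$.*

**The construction.** Let $\Omega=[2s]\times[0,2\pi)$, which we view as $2s$ circles. Give the point $(a,\tau)$ the label $c(a,\tau)=(-1)^a$. Let $\Sigma$ be the space of functions
$$\sigma(a,\tau)=\beta_a+q(\tau)$$
that have mean zero under the uniform distribution on $\Omega$, where $\beta_a\in\mathbb R$ and $q$ is a real trigonometric polynomial of degree at most $s-1$. The dimension of $\Sigma$ is $(2s-1)+(2s-2)=4s-3\le k$.

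Since $c\in\Sigma$, the space $\{c\sigma:\sigma\in\Sigma\}$ contains the constant $1$. Extend this constant to a basis of the space. Use the other basis functions, padded with zeros, as the coordinates of a map $z:\Omega\to\mathbb R^{k-1}$. The halfspaces in $z$ are then exactly the classifiers $\operatorname{sign}(c\sigma)$ with $\sigma\in\Sigma$. Such a classifier agrees with $c$ where $\sigma>0$ and disagrees with it where $\sigma<0$.

The next lemma shows that no halfspace is close to $c$. However, a halfspace that errs on one whole circle can also be made to err on any few sample points elsewhere.

**Lemma 6.3.**

1. *Under the uniform distribution on $\Omega$, every halfspace in $z$ disagrees with $c$ with probability at least $1/(8s)$.*
2. *Let $(a_i,\tau_i)$, $i\in[n]$, be points with distinct $\tau_i$. Fix a circle $a$, and let $A=\{i:a_i=a\}$. For every $W\subseteq[n]\setminus A$ with $|W|\le s-1$, there is a halfspace in $z$ that disagrees with $c$ at the $i$-th point exactly when $i\in A\cup W$.*

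*Proof.* (1) If $\sigma=0$, the classifier is constant and errs with probability $1/2$. Otherwise write $\sigma=\beta_a+q(\tau)$ with $q$ of mean zero. Then $\beta_a$ is the mean of $\sigma$ on circle $a$, so $|\beta_a|\le2s\,\mathbb E|\sigma|$. Each of the $2s-2$ nonconstant complex Fourier coefficients of $q$ is the expectation of $\sigma$ times a function of modulus one, so it has modulus at most $\mathbb E|\sigma|$. Hence $\max|\sigma|\le4s\,\mathbb E|\sigma|$. Because $\sigma$ has mean zero,
$$\tfrac12\,\mathbb E|\sigma|=\mathbb E[\max(-\sigma,0)]\le4s\,\mathbb E|\sigma|\cdot\Pr[\sigma<0].$$

(2) Let $q(\tau)=\prod_{i\in W}(1-\cos(\tau-\tau_i))$, and let $\bar q>0$ be its mean. Since $q\ge0$, all of its at most $2s-1$ Fourier coefficients have modulus at most $\bar q$. Thus $q\le(2s-1)\bar q$. For $\gamma>0$, define
$$\sigma(a',\tau)=q(\tau)-\gamma-2s(\bar q-\gamma)\,\mathbf 1\{a'=a\},$$
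which lies in $\Sigma$. On circle $a$, it is at most $-\bar q+(2s-1)\gamma$. On the other circles, it equals $q-\gamma$. Among the sample points, $q$ vanishes exactly on $W$. So for small $\gamma$, the function $\sigma$ is negative on $A\cup W$ and positive on the remaining sample points. ∎

We now use the variation in noise rates. It allows us to treat each degree in (7) separately.

**Lemma 6.4.** *Let the noise constraint allow all constant rates in $[0,\eta]$. Consider $n$ points of $\Omega$ with distinct $\tau_i$, and suppose that some circle contains at most $s-1$ of them. Then $K_{c,0}$ is a linear combination of admissible laws. The weights sum to $1$, and their absolute values sum to at most a constant $\Lambda(k,n,\eta)$.*

*Proof.* Let $A$ index the points on that circle. For $W$ as in Lemma 6.3, let $u^W$ be the vector $c$ with the coordinates in $A\cup W$ negated. This is a halfspace labeling.

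Fix distinct numbers $\rho_0,\dots,\rho_n\in[1-2\eta,1]$. Vandermonde matrices are invertible, so there are reals $v_{j,p}$ with
$$\sum_{p=0}^nv_{j,p}\,\rho_p^{\,i}=\mathbf 1\{i=j\}\qquad\text{for }0\le i,j\le n.$$

For $0\le j\le n$, let $Q_j$ be the polynomial of degree at most $s-1$ with $Q_j(j-i)=(-1)^i$ for $i=0,\dots,s-1$. For $I\subseteq[n]$, the number $|I\setminus A|$ is an affine function of the signs $(-1)^{\mathbf 1\{i\in I\}}$ with $i\notin A$. Expanding $Q_j$ in these signs gives reals $b_{j,W}$ such that
$$Q_j(|I\setminus A|)=\sum_{W\subseteq[n]\setminus A,\ |W|\le s-1}b_{j,W}\,(-1)^{|I\cap W|}\qquad\text{for all }I.$$

Give the admissible law $K_{u^W,(1-\rho_p)/2}$ the weight $\sum_jv_{j,p}b_{j,W}$. By (7), the coefficient of $2^{-n}y_I$ in the resulting combination is
$$\sum_{j,p,W}v_{j,p}\,b_{j,W}\,\rho_p^{|I|}\,c_I\,(-1)^{|I\cap A|+|I\cap W|}=c_I\,(-1)^{|I\cap A|}\,Q_{|I|}\big(|I|-|I\cap A|\big)=c_I.$$
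The last step uses $|I\cap A|\le s-1$. These are exactly the coefficients of $K_{c,0}$, and the case $I=\emptyset$ shows that the weights sum to $1$. For fixed $k$, $n$ and $\eta$, the weights depend only on $A$. There are finitely many choices of $A$, which gives the bound $\Lambda$. ∎

*Proof of Theorem 6.2.* For $\theta\in(0,1]$, draw a point uniformly from $\Omega$ with probability $\theta$, and uniformly from the first circle otherwise. Let $\nu$ be the law of its image under $(z,c)$. By Lemma 6.3, we can take $\alpha=\theta/(8s)$.

Apply Lemma 6.1 with $\eta_1=0$ and $\eta_0=\eta$. The $\tau_i$ are almost surely distinct. If some circle contains at most $s-1$ sample points, Lemma 6.4 gives (8) with $E=0$. Otherwise we use any one admissible law, which gives $|E|\le1$. So $\lambda$ is at most the probability that every circle contains at least $s$ sample points.

If $n<2s^2$, this probability is zero, and Lemma 6.1 applies for every $t$. In general, the event requires $s(2s-1)$ points outside the first circle, so $\lambda\le(n\theta)^{s(2s-1)}$.

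The excess error in Lemma 6.1 is $\kappa_1\theta$, where $\kappa_1=1/(280ks\Lambda(2e)^n)$. For $\varepsilon\le\kappa_1$, taking $\theta=\varepsilon/\kappa_1$ proves both parts. ∎

### 6.3 Lower Bounds for Common Noise and Massart Noise

The exponent in Corollary 4.2 is twice the noise-free exponent of [ABB+24]. The next result shows that this doubling is necessary, up to an additive constant.

**Theorem 6.5.** *For all $k$ and $n$ there is $\kappa>0$ such that, for $0<\varepsilon\le\kappa$, any learner that $(\varepsilon,1/3)$-properly metalearns $(\mathcal H_{d,k},\mathcal F_k)$ under common noise with $n$ samples per task needs $t\ge\kappa\,\varepsilon^{-2k}$. This holds even if the learner is told the noise rate.*

*Proof.* Take $J=\{\eta\}$ and $\eta_0=\eta_1=\eta$, where $\eta=(1-\rho)/2$ and $0<\rho\le1/2$. Under $\nu$, let $z$ be a standard Gaussian in $\mathbb R^{k-1}$, and let $c$ be an independent uniform sign. Then $\alpha=1/2$, and almost surely any $k$ or fewer sample points are affinely independent.

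We claim that no nonzero multilinear polynomial of degree at most $k-1$ vanishes on all halfspace labelings $u$ of the sample. Let $u_I$ be one of its monomials of largest degree. By affine independence, some affine function vanishes at the points indexed by $I$ and at no other sample point. Small perturbations of this function realize every labeling of $I$ while fixing the other labels. The polynomial cannot vanish on this subcube, because its restriction retains the coefficient of $u_I$. This proves the claim.

By the claim, the vectors $(u_I)_{|I|\le k-1}$ span their ambient space as $u$ ranges over halfspace labelings. So there are weights with $\sum_uw_uu_I=c_I$ for all $|I|\le k-1$, and in particular $\sum_uw_u=1$. We can choose them as a function of $c$ and the set of halfspace labelings. There are finitely many possibilities, so $\sum_u|w_u|\le\Lambda(k,n)$.

By (7), the remainder $E=K_{c,\eta}-\sum_uw_uK_{u,\eta}$ contains only terms of degree at least $k$. Thus $|E|\le(1+\Lambda)\rho^k$. Since $\eta\ge1/4$, Lemma 6.1 gives excess error above $\rho/(70k\Lambda(2e)^n)$ whenever $t\cdot8^n(1+\Lambda)^2\rho^{2k}\le1/20$. Take $\rho=70k\Lambda(2e)^n\varepsilon$. ∎

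Finally, if the flip rate may also vary from point to point, then no fixed sample size suffices.

**Theorem 6.6.** *Let $\eta\in(0,1/2]$. Under $\eta$-Massart noise with $n$ samples per task, no number of tasks suffices to $(\varepsilon,1/3)$-properly metalearn $(\mathcal H_{d,k},\mathcal F_k)$ when*
$$\varepsilon\le\frac1{70k}\Big(\frac\eta{4e}\Big)^n.$$

*Proof.* Under $\nu$, let $z=0$ and let $c$ be uniform, so that $\alpha=1/2$. Take $\eta_1=0$ and $\eta_0=\eta$. For a single label,
$$K_{-1,0}=\frac1\eta\,K_{+1,\eta}-\frac{1-\eta}\eta\,K_{+1,0}.$$
Apply this identity in each coordinate with $c_i=-1$. This writes $K_{c,0}$ as a combination of laws with clean label $+1$ everywhere and flip probabilities in $\{0,\eta\}$. These laws are admissible, and the weights sum to $1$. Lemma 6.1 applies with $\Lambda=(2/\eta)^n$ and $\lambda=0$. ∎

## A Proofs from Section 2

Both proofs use the optimality conditions for the minimum-norm separator. A feasible vector equals $a(S)$ if and only if it is a nonnegative combination of the vectors $y(z,1)$ whose constraints it makes tight. By Carathéodory's theorem for cones, these vectors can be taken to be linearly independent.

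Together with Fact 2.2, this shows that every $S$ has a *basis*: a subset $S'$ with $a(S')=a(S)$, of size at most $k+1$ if $S$ is realizable and at most $k+2$ otherwise. Every set between $S'$ and $S$ has the same value of $a(\cdot)$.

### A.1 Proof of Lemma 2.5

In part 1, assume $\alpha>0$ and let $(b,\beta)=(k+2,\alpha)$. In part 2, let $(b,\beta)=(k+1,\zeta)$. Set $N=\lfloor2b/\beta\rfloor$. Draw $S_{N+1}\sim\nu^{N+1}$, and let $S_N$ consist of its first $N$ points.

Removing a point outside a fixed basis does not change $a(\cdot)$. By exchangeability,
$$\Pr[a(S_N)\ne a(S_{N+1})]\le\frac b{N+1}\le\frac\beta2.$$
This event occurs whenever $S_N$ is realizable and $f_{S_N}$ errs on the last point. Hence
$$\mathbb E\big[\mathbf 1\{S_N\text{ is realizable}\}\cdot\operatorname{err}(\nu,f_{S_N})\big]\le\beta/2.$$
In part 1, every halfspace has error at least $\beta$, so $S_N$ is nonrealizable with probability at least $1/2$. In part 2, Markov's inequality gives $\operatorname{err}(\nu,f_{S_N})\le\zeta$ with probability at least $1/2$.

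Now choose $b$ of the $N$ positions uniformly at random. The resulting sample $S$ has law $\nu^b$. Given $S_N$, it contains a fixed basis of $S_N$ with probability at least
$$\binom Nb^{-1}\ge\Big(\frac b{eN}\Big)^b\ge\Big(\frac\beta{2e}\Big)^b.$$
In that case $a(S)=a(S_N)$, which proves both parts. ∎

### A.2 Proof of Lemma 2.6

We follow the polynomial method of [ABB+24]. Fix $x_1,\dots,x_n$, and let $h(x)=\mathbf Bx$. For a nonempty $I\subseteq[n]$ with $|I|\le k+1$ and a labeling $u\in\{\pm1\}^I$, let $\mathbf Z$ be the matrix with rows $u_i(\mathbf Bx_i,1)$ for $i\in I$. Define
$$\Delta=\det(\mathbf Z\mathbf Z^\top),\qquad\mu=\operatorname{adj}(\mathbf Z\mathbf Z^\top)\mathbf 1,\qquad p_j=(\mathbf Z^\top\mu)\cdot(\mathbf Bx_j,1)\quad\text{for }j\in[n].$$
The rows of $\mathbf Z$ are independent exactly when $\Delta>0$. In that case, $\mathbf Z^\top\mu/\Delta$ is the only vector in their span that makes all of their constraints tight.

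Consider a labeled subset $S$, with labels $y_j$, that extends $(I,u)$. By the optimality conditions, $h(S)$ is realizable if and only if some such $(I,u)$ has $\Delta>0$, $\mu\ge0$, and $y_jp_j\ge\Delta$ for every index $j$ in $S$. When this holds, $f_{h(S)}(h(x_j))=\operatorname{sign}(p_j)$ for all $j\in[n]$.

The profile of $h$ is therefore determined by the signs of $\Delta$, the entries of $\mu$, the $p_j$, and the $p_j\pm\Delta$, over all $(I,u)$. These are at most $5n3^n$ polynomials of degree at most $2k+2$ in the $dk$ entries of $\mathbf B$.

On $t\ge dk$ samples, Fact 2.4 bounds the number of possible sequences of profiles by $(2^{O(n)}t/(dk))^{dk}$. If the class shatters these samples, then
$$2^t\le\big(2^{O(n)}\,t/(dk)\big)^{2dk},$$
which forces $t=O(dkn)$. ∎
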